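# Smooth Motion Becomes Discontinuous Jumps in Continuous Attractor Neural Networks with Near-Square-Root Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hippocampal replay dwells at one place and then jumps to another, in time with the slow-gamma rhythm. Fung and Fukai argued from simulations and a one-bump ansatz that a continuous attractor neural network can generate such sequences intrinsically. We prove this for the full field equation when the exponent $q$ of the divisive normalization is slightly above $1/2$ and the input is correspondingly weak. Their exponent $q=1$ is not covered. A uniformly moving Gaussian input, of constant strength above an ignition threshold, is followed smoothly at low speeds. At intermediate speeds, an explicit criterion separates loss of the input from an endless sequence of jumps. In each jump the bump stops, fades, and reappears at the input without crossing the positions in between. We determine the jump length asymptotically; it far exceeds the widths of the input and the connections. Jumping occurs for an open set of initial states and includes exactly periodic solutions. For suitable speeds and periods, it locks $N{:}1$ to a slow rhythm of any positive depth.

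---

The hippocampus replays past trajectories, and this replay is thought to support memory consolidation [1]. Pfeiffer and Foster found that the replayed position alternates between dwelling and jumping, at preferred phases of the slow-gamma rhythm [2]. This is surprising if space is represented by a continuous attractor neural network (CANN), in which no position is distinguished.

Fung and Fukai proposed that no discreteness needs to be built in [3]. They simulated the CANN of Refs. [4,5] and found stepwise tracking at intermediate input speeds, even at constant input strength. Their analysis assumes that the activity is a single Gaussian with a continuously moving center. It therefore cannot describe a true jump, and its error is uncontrolled.

Related work concerns stimulus-locked waves and the loss of locking [6–9]; lurching responses were simulated in Ref. [7]. Lurching also occurs in spiking networks [10,11], and delays can quantize the speed of a bump [12]. We know of no earlier proof that a symmetric neural field without adaptation or delay turns uniform motion into repeated long jumps.

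Here we give such a proof. The small parameter is supplied by the normalization exponent, which is a free parameter of the general normalization model [13]. Near $q=1/2$ the height of the bump relaxes much more slowly than its shape. Networks with a slow or neutral height have been proposed for encoding certainty [14,15], and Ref. [14] also treats abrupt changes of the stimulus.

We measure time in units of the neuronal time constant and space in units of the coupling range. The network is

$$
\partial_t u=-u+\frac{J*u^2}{(\sigma^2+|u|^2)^q}+A(t)\,g_{z},\qquad z=vt,\quad x\in\mathbb R, \tag{1}
$$

where

$$
J(x)=\pi^{-1/2}e^{-x^2/2},\qquad g_y(x)=e^{-(x-y)^2/4},\qquad |u|^2=(2\pi)^{-1/2}\!\int u^2dx .
$$

For $q=1$ this is the model of Refs. [3,5] after rescaling $u$, and $4\sigma^2$ is the rescaled inhibition strength of Ref. [3]. We set

$$
q=\tfrac12(1+\varepsilon^2),\quad \sigma=\varepsilon k,\quad A=\varepsilon a(T),\quad T=\varepsilon^2t,\quad u=\varepsilon U,\quad \ell=\log(1/\varepsilon).
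$$

Then

$$
\dot U=-U+\frac{J*U^2}{B}+a\,g_z,\qquad B=S(\varepsilon S)^{\varepsilon^2},\quad S=\sqrt{k^2+|U|^2}. \tag{2}
$$

A Gaussian integral gives

$$
J*(g_yg_z)=K(z-y)\,g_{(y+z)/2},\qquad K(s)=e^{-s^2/8}. \tag{3}
$$

Without input, $hg_y$ is therefore stationary when $h=B$. For $Y=\varepsilon^2h^2$ and $\varepsilon\to0$, this condition becomes $Y\log Y+k^2=0$. The network thus has a continuous family of stationary bumps when $k^2<1/e$.

We work in the Hilbert space $\mathcal V$ with squared norm $\|f\|^2\propto\int|\hat f|^2/\hat J$, normalized by $\|g_y\|=1$. Spaces of this kind were used for neural fields in Ref. [16]. The inner product $\langle J*r,f\rangle$ is a fixed multiple of $\int rf$, and

$$
\|f\|_\infty+|f|\le C\|f\|,\qquad \|J*(f_1f_2)\|\le C\|f_1\|\|f_2\|,\qquad \langle g_y,g_z\rangle=e^{-(z-y)^2/6}.
$$

Hence Eq. (2) is a locally Lipschitz differential equation in $\mathcal V$ wherever $S>0$. Constants $C,c>0$ never depend on $\varepsilon$, $v$, or the solution. We write $f\ll f'$ for $f/f'\to0$ as $\varepsilon\to0$.

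Given a large constant $\Lambda$, call a solution *ignited* at time $t$ if $\|U(t)-\Lambda g_{vt}\|\le2$. We say that it *jumps* on $[t_n,t_{n+1}]$ if it is ignited at both ends and, for some $t_n'\in[t_{n+1}-C,t_{n+1}]$, the following hold.

* **Dwelling.** On $[t_n,t_n']$ we have $\|U-h(t)g_{y(t)}\|\le C$ and $|y(t)-vt_n|\le C$. Every global maximum of $U(\cdot,t)$ is within distance $1$ of $y(t)$, and $\max_t h\ge c/v$.
* **Switching.** On $[t_n',t_{n+1}]$ we have $\|U\|\le C$. Every global maximum is within distance $C$ of $vt_n$ or of $vt_{n+1}$.

When $v(t_{n+1}-t_n)\to\infty$, the position of the peak is discontinuous. For small $v$, the discontinuity falls in a deep trough of the field amplitude.

Two universal constants appear below. One is $a_*=\big((\sqrt5-1)/2\big)^{5/2}\approx0.30$. The other, $C_*>1.2$, is defined in Lemma 2. For constant $a$, put

$$
G(Y)=Y\log Y+k^2+a^2,\qquad Y_0=\Big(\frac{C_*a\varepsilon}{v}\Big)^2,\qquad \Phi(Y)=\int_0^Y\frac{dY'}{G(Y')}.
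$$

Let $Y_-$ be the smallest positive zero of $G$, with $Y_-=\infty$ when $k^2+a^2>1/e$.

**Theorem 1 (constant input).** *Fix $k\ge0$, $a>a_*k$ and $\gamma\in(0,1)$. There is $\Lambda$ such that (i)–(iii) hold as $\varepsilon\to0$, uniformly over solutions ignited at a time $t_0$. If $k>0$, the solution starting from $U=0$ becomes ignited within bounded time in these three cases.*

*(i) **Smooth tracking.** If $0\le v\le\frac12\varepsilon^2\ell$, then $\|U-hg_y\|\le C$ and $|vt-y|\le1$ for all $t\ge t_0$, with $\liminf_{t\to\infty}h\ge c/(\varepsilon^2\ell)$.*

*(ii) **Jumping.** If $\varepsilon^2\ell\ll v\ll1$ and $Y_0\le(1-\gamma)Y_-$, the solution jumps on consecutive intervals $[t_n,t_{n+1}]$ for all $n\ge0$. Uniformly in $n$,*

$$
v(t_{n+1}-t_n)=(1+o(1))L,\qquad L=\frac{v}{\varepsilon^2}\,\Phi(Y_0)\to\infty. \tag{4}
$$

*One such solution satisfies $U(x+v\tau,t+\tau)=U(x,t)$, where $\tau=t_1-t_0$.*

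*(iii) **Loss of the input.** If $\varepsilon^2\ell\ll v\ll1$, $k^2+a^2<1/e$ and $Y_0\ge(1+\gamma)Y_-$, then a bump of height at least $c/\varepsilon$ forms and persists forever, and its distance from the input tends to infinity.*

*(iv) **Faint response.** If $k>0$, $\varepsilon$ is small, and $v$ exceeds a constant depending on $a,k$, then the solution starting from $U=0$ converges to a traveling wave of norm $O(v^{-1/2})$.*

To prove the theorem, we follow one cycle through growth, dwelling and switching. The lemmas allow a time-dependent input, which we will need for the rhythm. Assume $0\le a,k\le D$ and $|da/dT|\le D$, where $D\ge1$. We choose a large height $M$, then $\Lambda$ much larger than $M$, and finally take $\varepsilon$ and $v$ small. The constants $C,c$ in Lemmas 1–3 do not depend on $M$ or $\Lambda$.

We first identify the correct height coordinate. The operator $Wf=J*(g_yf)$ is self-adjoint on $\mathcal V$. The vectors $f_s=e^{s^2/6}g_{y+s}$ satisfy

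$$
\langle f_s,f_r\rangle=e^{sr/3},\qquad Wf_s=f_{s/2}.
$$

The expansion $f_s=\sum_ns^ne_n/\sqrt{3^nn!}$ therefore defines orthonormal vectors with $We_n=2^{-n}e_n$. They form a basis, since translates of a Gaussian span a dense subspace. This recovers the spectrum of distortion modes found in Ref. [5]. Here $e_0=g_y$ and $e_1=\sqrt3\,g_y'$, where primes on $g_y$ denote derivatives in $y$. Let $\Pi$ be the orthogonal projection that removes these two modes. On its range, $0\le W\le1/4$.

Define $\kappa\in\mathcal V$ by $\langle\kappa,f\rangle=(2\pi)^{-1/2}\int g_yf$. It is even about $y$, so $(2W-1)\eta=\kappa$ has a unique solution $\eta$ that is even about $y$. Expanding $\langle\kappa,g_{y+s}\rangle=K(s)$ in the basis gives

$$
H(s):=\langle\eta,g_{y+s}\rangle=e^{-s^2/6}\sum_{j\ge0}\frac{(s^2/24)^j}{j!\,(2\cdot4^{-j}-1)}.
$$

For $j\ge1$ the factor $(2\cdot4^{-j}-1)^{-1}$ lies in $[-2,-1]$. Hence $H(0)=1$ and

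$$
H_0(s):=3e^{-s^2/6}-2e^{-s^2/8}\le H(s)\le e^{-s^2/6}. \tag{5}
$$

Also $\partial_y\eta\in\mathcal V$, because $\eta=2W\eta-\kappa$ is the convolution of $J$ with an integrable function.

Following the modulation method for solitary waves [17], write

$$
U=hg_y+\varphi,\qquad \Pi\varphi=\varphi,\qquad m=\langle U,\eta\rangle,\qquad s=z-y.
$$

At ignition, choose $y$ to maximize $\langle U,g_y\rangle$. Then $\|\varphi\|\le2$, $|h-\Lambda|\le2$ and $|s|\le C/\Lambda$. The implicit function theorem continues this decomposition as long as $\|\varphi\|/h$ is small. Put $P(s)=se^{-s^2/6}$.

**Lemma 1 (reduction).** *Suppose $U$ is ignited at $t_0$, and let $d=e^{-(t-t_0)/4}+e^{-|s|}+v$. As long as $M\le m\le\varepsilon^{-2}$, we have $\|\varphi\|\le C$, $m=h+O(1)$, and*

$$
\|\varphi-wg_z\|\le Cd\quad\text{for some } w=a+O(1/m), \tag{6}
$$

$$
\dot y=\frac{aP(s)}{m}+O\Big(\frac d{m^2}\Big), \tag{7}
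$$

$$
\dot m=aH(s)-\frac{k^2+a^2}{2m}-\varepsilon^2m\log(\varepsilon m)+O\Big(\frac dm+\frac1{m^2}+\varepsilon^2\ell^2\Big). \tag{8}
$$

*Proof.* Let $\rho=h/B$, $E=\langle\kappa,\varphi\rangle$ and $Q=J*\varphi^2$. Equation (2) reads

$$
\dot U=(\rho-1)hg_y-\varphi+2\rho W\varphi+Q/B+ag_z. \tag{9}
$$

While $\|\varphi\|\le3D+3$, the identity $|U|^2=h^2+2hE+|\varphi|^2$ and Taylor expansion give

$$
(\rho-1)h=-E-\frac{k^2+|\varphi|^2-3E^2}{2h}-\varepsilon^2h\log(\varepsilon h)+O(h^{-2}+\varepsilon^2\ell^2). \tag{10}
$$

In particular, $\rho-1$ and $\dot h/h$ are $O(1/h+\varepsilon^2\ell)$. Pairing Eq. (9) with $\varphi$ gives

$$
\frac{d}{dt}\|\varphi\|\le-\Big(1-\frac\rho2-\frac CB\Big)\|\varphi\|+a\le-\frac13\|\varphi\|+D.
$$

So the assumed bound on $\varphi$ persists, and $m=h+\langle\varphi,\eta\rangle=h+O(1)$.

Differentiating $\langle U,g_y'\rangle=0$ yields

$$
\dot y\,\big(h-3\langle\varphi,g_y''\rangle\big)=aP(s)+3\langle Q,g_y'\rangle/B. \tag{11}
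$$

Thus $|\dot s|\le v+C/h$. Both $e^{-|s|}$ and $1/h$ consequently have small logarithmic derivatives.

Define $w$ by $\dot w=-w+w^2/B+a$, with $w=a$ at $t_0$. It stays in $[0,2D]$, and variation of constants gives $w=a+O(1/h)$. Let $\xi=\varphi-w\Pi g_z$. Since

$$
\Pi g_z=g_z-e^{-s^2/6}g_y-P(s)g_y',
$$

the time derivative of $\Pi g_z$ is $O(v+e^{-|s|})$. By Eq. (3), $\|Wg_z\|=K(s)$ and $Q=w^2g_z+O(\|\xi\|+e^{-|s|})$. In $\langle\dot\xi,\xi\rangle$, the multiples of $\langle g_z,\xi\rangle$ cancel by the definition of $w$. What remains gives

$$
\frac d{dt}\|\xi\|\le-\frac13\|\xi\|+C(e^{-|s|}+v).
$$

This proves Eq. (6).

It follows that $E$, $\|W\varphi\|$, $\langle Q,g_y'\rangle$ and $\langle Q,\eta\rangle$ are $O(d)$, and that $|\varphi|^2=a^2+O(d+1/h)$. Equation (11) now gives Eq. (7).

Finally, $\langle g_y,\partial_y\eta\rangle=0$, so $\dot y\langle U,\partial_y\eta\rangle=O(d/h)$. Since $\langle(2W-1)\varphi,\eta\rangle=E$, pairing Eq. (9) with $\eta$ gives

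$$
\dot m=(\rho-1)h+E+aH(s)+O(d/h+\varepsilon^2\ell).
$$

The term $E$ cancels against Eq. (10), and Eq. (8) follows. ∎

The term $-a^2/(2m)$ in Eq. (8) has no counterpart in a one-bump ansatz. It is the inhibition caused by the faint trace $wg_z$ that travels with the input, and it acts at any distance.

We next study the growth of a new bump in the phase plane.

**Lemma 2 (growth and detachment).** *The system*

$$
\frac{dX}{d\theta}=H(s),\qquad \frac{ds}{d\theta}=1-\frac{P(s)}X \tag{12}
$$

*has a unique solution on $\theta>0$ with $X\asymp\theta$ and $s=O(\theta)$ as $\theta\to0$. As $\theta\to\infty$, it satisfies $s\to\infty$ and $X\to C_*\in(1.2,\infty)$.*

*Suppose $\varepsilon^2\ell\ll v\ll1$, and $U$ is ignited at $t_0$ with input strength $a_0\ge1/D$. Then $(vm/a_0,s)$, as a function of $\theta=v(t-t_0)$, converges to this solution locally uniformly on $(0,\infty)$. Moreover, $|s|\le1$ for $0\le\theta\le c$.*

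*Proof.* For $|s|\le1$ we have $1/2\le H(s)\le1$ and $|P(s)|\ge5|s|/6$. While also $m\le c/v$, Lemma 1 gives

$$
\frac a3\le\dot m\le2a,\qquad \frac{d|s|}{dt}\le v-\frac{5a|s|}{6m}+\frac C{m^2}.
$$

Therefore $\frac d{dt}(m^{1/3}|s|)\le m^{1/3}(v+C/m^2)$. Integrating with respect to $m$ gives

$$
|s|\le C(m^{-1/3}+vm).
$$

This keeps $|s|<1$ until $m=c/v$, if $c$ is small and $\Lambda$ is large. By Arzelà–Ascoli and Eqs. (7)–(8), subsequential limits exist for small $\theta>0$ and solve Eq. (12). They obey $\theta/3\le X\le2\theta$ and $|s|\le C\theta$.

Consider two solutions with the stated behavior at zero. Since $H$ is even and $P$ is increasing near zero, their differences satisfy

$$
\frac{d|\Delta X|}{d\theta}\le C\theta|\Delta s|,\qquad \frac{d|\Delta s|}{d\theta}\le \frac{C|\Delta X|}{\theta}.
$$

Thus $\sup_{(0,\theta]}|\Delta s|\le C\theta^2\sup_{(0,\theta]}|\Delta s|$, which proves uniqueness. Convergence extends by continuous dependence for as long as $X>0$.

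Since $ds/d\theta\ge1$ when $s\le0$, the solution has $s\ge0$, and hence $ds/d\theta\le1$. The function $H_0$ is positive on $[0,3]$. If $s$ stayed in that interval, we would have $X\to\infty$ and $ds/d\theta\to1$, a contradiction. So $s$ reaches $3$.

Gaussian integration gives

$$
\int_0^3H_0\,ds>1.6,\qquad \int_3^\infty\max(-H_0,0)\,ds<0.14.
$$

(The values are about $1.627$ and $0.129$.) Hence $X>1.6$ when $s$ first equals $3$. For $s\ge3$ we have $P<0.67$, so $ds/d\theta>0.44$ while $X\ge1.2$. The total subsequent decrease of $X$ is at most $0.14/0.44<0.32$, so $X$ stays above $1.28$. Thus $s\to\infty$, and $X$ converges because $H$ is integrable. ∎

Fix a large $s_1$, and let $t_f$ be the first time at which $s=s_1$. Then $t_f-t_0=O(1/v)$. The ratio $vm(t_f)/(C_*a_0)$ tends to $1$ if we first let $\varepsilon\to0$ and then $s_1\to\infty$. From now on, $Y=\varepsilon^2m^2$.

**Lemma 3 (dwelling).** *Under the hypotheses of Lemma 2, for $t\ge t_f$ and as long as $M\le m\le\varepsilon^{-2}$, we have $\dot s\ge v/2$ and*

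$$
\frac{dY}{dT}=-\big(Y\log Y+k^2+a^2\big)+rY+O(1/m)+o(1)(1+Y), \tag{13}
$$

*where $\int|r|\,dT\le Ce^{-s_1/2}$. In addition,*

$$
\int|\dot y|\,dt\le Ce^{-s_1/2}+Cv\int\frac{dT}Y. \tag{14}
$$

*Proof.* Now $d\le e^{-s}+2v$, so $|\dot y|\le Ce^{-s}/m+Cv/m^2$. Assume provisionally that $e^{-s}/m\le c_1v$, with $c_1$ small. This holds at $t_f$. Then $\dot s\ge v/2$, and Eq. (8) gives

$$
\frac{d}{dt}m^2\ge-\frac v8m^2-C.
$$

Multiply by $e^{(s-s_1)/4}$ and integrate, using $dt\le2\,ds/v$. For $s\le2\log(1/v)$ we obtain

$$
m^2e^{(s-s_1)/4}\ge cv^{-2}-Cv^{-3/2}.
$$

Consequently

$$
e^{-s}/m\le Cv\,e^{-s/2}. \tag{15}
$$

For $s\ge2\log(1/v)$, this bound follows from $m\ge1$. For large $s_1$ it improves the provisional assumption, which therefore persists.

Equation (15) gives $\int e^{-s}m^{-1}dt\le Ce^{-s_1/2}$. Together with $dt/m^2=dT/Y$, this proves Eq. (14). For Eq. (13), multiply Eq. (8) by $2m$, put $rY=2maH(s)$, and use $m\varepsilon^2\ell^2=\varepsilon\ell^2\sqrt Y$. ∎

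When the bump has faded to a bounded height, the trace competes with it on equal terms.

**Lemma 4 (switching).** *Let $\varepsilon,v\to0$. Suppose that at some time $a\ge a_*k+1/D$ and*

$$
U=b_0g_y+w_0g_z+o(1),\qquad z-y\to\infty,\quad 0\le b_0\le2M,\quad a/2\le w_0\le2a.
$$

*Then $\langle U,g_z\rangle$ reaches $\Lambda$ within bounded time, with positive derivative, and $U$ is ignited at that time. Until then, $U=bg_y+wg_z+o(1)$ with $y$ fixed and with bounded $b\ge0$, $w\ge a/2$. For $k>0$, ignition also follows within bounded time from $U=0$.*

*Proof.* Freeze $a$, and solve

$$
\dot b=-b+\frac{b^2}{\sqrt{k^2+b^2+w^2}},\qquad \dot w=-w+\frac{w^2}{\sqrt{k^2+b^2+w^2}}+a.
$$

Here $b$ is nonincreasing and $w\ge a/2$. Hence $\dot b\le-cb$. Elementary maximization gives

$$
\sup_{w>0}\Big(w-\frac{w^2}{\sqrt{\beta^2+w^2}}\Big)=a_*\beta .
$$

With $\beta=\sqrt{k^2+b^2}$, this yields $1/D-b\le\dot w\le a$. Choose $\Lambda$ so large that $b\le1/(2D)$ before $w$ can reach $\Lambda-1$. Then $w$ crosses $\Lambda$ transversally within bounded time.

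By Eq. (3), $bg_y+wg_z$ solves Eq. (2) with residual $o(1)$ on this interval. Indeed, the cross terms carry a factor $K(z-y)$, the ratio $B/S$ tends to $1$, and the input changes by $o(1)$. Since $S$ is bounded below, Gronwall's inequality shows that $U$ stays within $o(1)$ of this function. At the crossing, $\|U-\Lambda g_z\|\le1/2+o(1)$.

For $k>0$, the same comparison applies with $b_0=w_0=0$. ∎

*Proof of Theorem 1.* (i) While $|s|\le1$, Eq. (8) gives

$$
\frac a3-\varepsilon^2\ell m\le\dot m\le1.1a-\varepsilon^2m\log(\varepsilon m).
$$

Thus $m$ stays between its initial value and $1.2a/(\varepsilon^2\ell)$. At $|s|=1$, Eq. (7) shows that $\dot y$ has the sign of $s$ and that

$$
|\dot y|\ge0.8a/m\ge\tfrac23\varepsilon^2\ell>v.
$$

So $|s|$ never exceeds $1$. The lower bound on $\dot m$ gives the claimed height.

(ii) We have $G(Y)\ge c(1+Y)$ on $[0,(1+\gamma)Y_0]$. For large $M$, Eq. (13) therefore gives

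$$
\frac{d\log Y}{dT}\le-\frac cY+|r|. \tag{16}
$$

For large $s_1$, it follows that $Y$ stays in this interval and that $m$ reaches $M$ at a finite first time $t_0'$. Integrating Eq. (16) also gives $\int dT/Y\le C\log(1/v)$. By Lemma 2 and Eq. (14), $|y-vt_0|\le C$ throughout $[t_0,t_0']$.

To find the duration $\Delta T=\varepsilon^2(t_0'-t_f)$, divide Eq. (13) by $G$ and integrate. On the relevant interval,

$$
Y/G(Y)\le C\min(Y_0,1)\le C\Phi(Y_0).
$$

Hence the term containing $r$ contributes at most $Ce^{-s_1/2}\Phi(Y_0)$. The same bound shows that $\Phi(Y(t_f))/\Phi(Y_0)\to1$ as $\varepsilon\to0$ and then $s_1\to\infty$. By Cauchy–Schwarz,

$$
\int\frac{dT}m\le C\varepsilon\sqrt{\Delta T\log(1/v)}=o\big(\Delta T+\Phi(Y_0)\big),
$$

where we used $\Phi(Y_0)\ge c\min(\varepsilon^2/v^2,1)$. The final value $\Phi(\varepsilon^2M^2)$ and the growth time $\varepsilon^2(t_f-t_0)$ are also $o(\Phi(Y_0))$. Since $t_0'$ does not depend on $s_1$, we conclude that

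$$
v(t_0'-t_0)=(1+o(1))L,\qquad L\ge c\min(1/v,\ v/\varepsilon^2)\to\infty .
$$

At $t_0'$ we therefore have $s\to\infty$ and $d=o(1)$. Equation (6) supplies the hypotheses of Lemma 4, which gives ignition at a time $t_1\le t_0'+C$. The statements about maxima follow from $\|\varphi\|_\infty\le C$ and $m\ge M$ before $t_0'$, and from the two-bump approximation afterwards. All estimates are uniform over ignited states, so the cycle repeats forever.

It remains to find a periodic solution. Fix $\varepsilon$ and $v$, take $t_0=0$, and let $\mathcal K$ be the set of ignited states of the form

$$
U=\int g_y\,\mu(dy),\qquad \mu\ge0,\qquad \Omega:=\int(1+|y|)\,\mu(dy)\le R.
$$

This set is convex, and it is compact in $\mathcal V$ by tightness. Positive Gaussian mixtures are preserved by the flow, by Eq. (3) and Duhamel's formula. For such mixtures $\Omega$ is comparable to $\int(1+|x|)U\,dx$, and during one cycle

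$$
\dot\Omega\le-\Omega+\frac CB\int(1+|x|)U^2dx+C'.
$$

Here $C'$ may depend on $\varepsilon$ and $v$, but not on $R$.

Before $t_0'$ we have $0\le U\le hg_y+C$ and $B\ge M/2$, so $\dot\Omega\le-\Omega/2+C'$. During the bounded switching interval, $\dot\Omega\le C\Omega+C'$. Translating back by $vt_1$ multiplies $\Omega$ by at most $1+vt_1$. Since $t_1$ is large, the final value is at most $R/2+C'$. The return map thus sends $\mathcal K$ into itself for large $R$.

This map is continuous because both hitting times are transversal: $\dot m(t_0')<0$ by Eq. (8), and Lemma 4 covers $t_1$. Schauder's theorem gives a fixed point.

(iii) Choose a compact interval inside $(Y_-,(1+\gamma)Y_-)$ on which $G\le-c$. For large $s_1$, $Y(t_f)$ lies above it. By Eq. (13), $\log Y$ can decrease by at most $Ce^{-s_1/2}$ while $Y$ is in this interval, so $Y$ never crosses it. The same equation gives $Y\le C(1+Y_0)$, and hence $m\ll\varepsilon^{-2}$. Lemma 3 therefore applies forever, and $\dot s\ge v/2$.

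(iv) The linear response to the input has squared norm at most

$$
a^2\int_0^\infty\!\!\int_0^\infty e^{-t-t'}e^{-v^2(t-t')^2/6}\,dt\,dt'\le C/v.
$$

Since $B\ge k/2$, the nonlinearity has Lipschitz constant $O(v^{-1/2})$ on a ball of radius $O(v^{-1/2})$. For large $v$, Duhamel's formula is a contraction there. It gives a unique small solution on the whole time axis, which is a traveling wave by translation symmetry. The solution from $U=0$ stays in the same ball and converges to it by Gronwall's inequality. ∎

We now let the input oscillate. Lemmas 2–4 show that the whole network behaves as a single integrate-and-fire unit. For $v=\varepsilon\nu$, a bump born at time $T_0$ is described by

$$
\frac{dY}{dT}=-Y\log Y-k^2-a(T)^2,\qquad Y(T_0)=\Big(\frac{C_*a(T_0)}{\nu}\Big)^2, \tag{17}
$$

and it collapses at the first zero $F(T_0,\nu)$ of $Y$. Locking can then be studied through the firing map $F$, as for a forced neuron [18]. The case $\vartheta=1$ below is the waveform used in Ref. [3].

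**Theorem 2 (oscillating input).** *Fix $k\ge0$, $\bar a>a_*k$, $\vartheta\in(0,1]$ and $\Theta>0$. Let*

$$
a(T)=\bar a\,[1+\vartheta\cos(2\pi T/p)],\qquad v=\varepsilon\nu .
$$

*For every sufficiently small fixed $p>0$ and every integer $1\le N\le\Theta/p$, there is a nonempty open interval of $\nu$ with the following property. For each such $\nu$ there are $\Lambda$ and a closed interval $I$ with interior point $T_*$ such that, for small $\varepsilon$, every solution ignited with $\varepsilon^2t_0\in I$ jumps on consecutive intervals $[t_n,t_{n+1}]$ forever. Moreover,*

$$
\varepsilon^2t_n-nNp\in I,\qquad \limsup_{n\to\infty}\big|\varepsilon^2t_n-nNp-T_*\big|=o(1)\quad(\varepsilon\to0).
$$

*One such solution satisfies $U(x+\nu Np/\varepsilon,\ t+Np/\varepsilon^2)=U(x,t)$.*

*Proof.* For $|T_0|\le p/4$ we have $a(T_0)\ge\bar a$. Solve the differential equation in (17) backwards from $Y(T_0+Np)=0$, and call its value at $T_0$ by the name $\mathcal Y(T_0)$. In reversed time $\tau$, this solution obeys

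$$
\tilde Y(\tau)=\int_0^\tau\tilde Y\log\tilde Y\,d\tau'+\int_0^\tau\big[k^2+a(T_0-\tau')^2\big]d\tau'. \tag{18}
$$

It is uniformly bounded on $[0,\Theta]$. It becomes positive immediately, and it stays positive because $d\tilde Y/d\tau\ge\tilde Y\log\tilde Y$.

Near $Y=0$ we may use $Y$ as the independent variable. This shows that $\mathcal Y$ is $C^1$, and that $F$ is $C^1$ near these trajectories with $\partial_\nu F<0$. By construction,

$$
F\big(T_0,\nu_N(T_0)\big)=T_0+Np,\qquad \nu_N(T_0)=\frac{C_*a(T_0)}{\sqrt{\mathcal Y(T_0)}}. \tag{19}
$$

Let $\bar Y$ solve Eq. (18) with $k^2+a^2$ replaced by its mean. This changes the last integral by $O(p)$, and leaves it unchanged at $\tau=Np$. Since $Y\log Y$ satisfies Osgood's uniqueness condition, $\tilde Y\to\bar Y$ uniformly on $[0,\Theta]$ as $p\to0$. Equation (18) then gives $\mathcal Y(T_0)-\bar Y(Np)=o(Np)$. As $\bar Y(\tau)\ge c\tau$ on $[0,\Theta]$, we obtain, uniformly in $N$,

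$$
\nu_N(0)/\nu_N(\pm p/4)\to1+\vartheta .
$$

For small $p$, the function $\nu_N$ thus has an interior maximum, and its derivative takes arbitrarily small negative values. Differentiating Eq. (19) gives

$$
\partial_{T_0}F=1+|\partial_\nu F|\,\frac{d\nu_N}{dT_0}.
$$

So for some $\nu$, the map $F-Np$ has a fixed point $T_*$ with multiplier in $(0,1)$. It persists on an open interval of $\nu$. On a small interval $I$ centered at $T_*$, this map contracts by a factor $\lambda<1$, and $a\ge a_*k+1/D$ for a suitable $D$.

Now consider a solution of Eq. (2) ignited at $T_0\in I$, and fix a small $\delta>0$. By Lemmas 2 and 3 and Gronwall's inequality, $Y$ follows Eq. (17) up to time $F-\delta$, with error tending to zero. At that time $Y=O(\delta)$ and $a\ge1/D$, so Eq. (16) applies from then on. It follows that $m$ reaches $M$ within a further slow time $O(\delta)$, and that $\int dT/Y=O(\ell)$.

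Equation (14) and Lemma 4 now give a jump. Since $\delta$ is arbitrary,

$$
\varepsilon^2t_1=F(T_0,\nu)+o(1),
$$

uniformly in $T_0\in I$ and in the ignited state. The phase errors $x_n=\varepsilon^2t_n-nNp-T_*$ therefore satisfy $|x_{n+1}|\le\lambda|x_n|+o(1)$, which proves locking. Schauder's theorem on $I\times\mathcal K$ gives the periodic solution. ∎

The proofs give a simple account of the discontinuity. A new bump integrates the input and grows. Its mobility is inversely proportional to its height, so it falls behind and stops. It then suppresses activity at the input, while the trace at the input helps to erode it. When the old bump collapses, the trace ignites. A rhythm of any positive depth can lock this cycle. The dwelling places then lie near the lattice $(\nu/\varepsilon)(T_*+nNp)$, with errors that do not accumulate.

Equation (4) has testable consequences. For $\varepsilon\ll v\ll1$,

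$$
L\sim\frac{C_*^2a^2}{(k^2+a^2)\,v},
$$

so faster sequences make shorter jumps. For fixed $Y_0>1/e$ and $\Delta=k^2+a^2-1/e\downarrow0$, the limiting dwell time $\Phi(Y_0)$ diverges as $\pi\sqrt{2/(e\Delta)}$. Jumping also occurs for $k^2<1/e$, where the undriven network has stationary bumps, and even in the weak-inhibition limit $k=0$. Inhibition from the trace alone can erase the abandoned bump.

The results have definite limits. They require $q$ close to $1/2$, and the rhythm in Theorem 2 has a period of order $\varepsilon^{-2}$ time constants. We do not treat the crossovers $v\asymp\varepsilon^2\ell$ and $v\asymp1$, and we do not prove uniqueness of the periodic solutions. At $q=1$, an input strong enough to ignite a bump also distorts it appreciably, and the jumping observed in Ref. [3] remains unproved.

In summary, for normalization exponents slightly above $1/2$, a translation-invariant attractor network converts uniform motion into discrete dwelling places joined by true jumps. The jump length is set by the network dynamics, and the jumps can lock to a rhythm.

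---

[1] M. F. Carr, S. P. Jadhav, and L. M. Frank, Nat. Neurosci. **14**, 147 (2011).

[2] B. E. Pfeiffer and D. J. Foster, Science **349**, 180 (2015).

[3] C. C. A. Fung and T. Fukai, Phys. Rev. Lett. **122**, 018102 (2019); arXiv:1808.06889.

[4] S. Wu, S. Amari, and H. Nakahara, Neural Comput. **14**, 999 (2002).

[5] C. C. A. Fung, K. Y. M. Wong, and S. Wu, Neural Comput. **22**, 752 (2010); arXiv:0808.2341.

[6] R. Ben-Yishai, D. Hansel, and H. Sompolinsky, J. Comput. Neurosci. **4**, 57 (1997).

[7] X. Xie and M. A. Giese, in *Advances in Neural Information Processing Systems 14* (2001), p. 325.

[8] S. E. Folias and P. C. Bressloff, SIAM J. Appl. Math. **65**, 2067 (2005).

[9] G. B. Ermentrout, J. Z. Jalics, and J. E. Rubin, SIAM J. Appl. Math. **70**, 3039 (2010).

[10] D. Golomb and G. B. Ermentrout, Proc. Natl. Acad. Sci. USA **96**, 13480 (1999).

[11] O. E. Omel'chenko and C. R. Laing, arXiv:2406.01881.

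[12] N. Parks and Z. P. Kilpatrick, arXiv:2601.19125.

[13] M. Carandini and D. J. Heeger, Nat. Rev. Neurosci. **13**, 51 (2012).

[14] R. C. Wilson and L. H. Finkel, in *Advances in Neural Information Processing Systems 22* (2009).

[15] S. R. Carroll, K. Josić, and Z. P. Kilpatrick, J. Comput. Neurosci. **37**, 29 (2014).

[16] C. Kuehn and J. M. Tölle, J. Math. Biol. **79**, 1227 (2019).

[17] M. I. Weinstein, SIAM J. Math. Anal. **16**, 472 (1985).

[18] J. P. Keener, F. C. Hoppensteadt, and J. Rinzel, SIAM J. Appl. Math. **41**, 503 (1981).
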